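# Robust Filtering with a State-Dependent Sensor Bias: Exact Imprecision under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract—** Benavoli, Zaffalon and Miranda proposed a filter based on coherent lower previsions and considered a Gaussian sensor whose bias is only known to be bounded. We ask what their general filter does when such a sensor is read more and more often. The system is linear and Gaussian, the horizon is fixed, and the noise variance is inversely proportional to the sampling period $h$. The bias ranges over a nontrivial compact convex set and may depend on the state. We prove that, with high probability, the posterior lower prevision of every 1-Lipschitz gamble is within $O(h^{1/12})$ of its minimum over an explicit convex set centred at a Kalman estimate. Unless the state is deterministic, this set has size of order $h^{-1/4}$, whereas a state-independent bias causes bounded imprecision. Its shape comes from the least concave majorant of a Riccati solution. When the initial or the process covariance is nonsingular, we also find the exact $h^{1/12}$ term of the lower and upper means. Both terms have the same form as those of the maximum of a time-inhomogeneous branching Brownian motion.

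**Index Terms—** Coherent lower previsions, epistemic irrelevance, Kalman filter, sensor bias, Riccati equation, branching Brownian motion.

## I. INTRODUCTION

The subject of this paper is state estimation with a sensor whose readings contain, besides Gaussian noise, a systematic error for which only a bound is known. Calibration and linearisation errors are of this kind. No single distribution describes such an error, so it is natural to work with a set of models and to report the resulting set of posteriors.

The usual approach treats the errors as a sequence of unknown constants. Each sequence shifts the mean of the Kalman filter (KF), and the output is a convex set of means [3]. This extends the set-valued KF [4] and has also been applied to linearisation errors [5].

A more general approach is due to Benavoli, Zaffalon and Miranda [1], who use Walley's coherent lower previsions (CLPs) [2]. Their Theorem 2 computes the posterior from arbitrary local CLPs under epistemic irrelevance. Their Section V introduces the local CLP of a biased sensor. It then solves the problem with the biases fixed ahead of the states (Theorem 3), which again gives shifted Kalman filters. If the same local CLP is inserted into their Theorem 2, the bias is free to depend on the state, as a calibration error does.

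The two resulting filters are not compared in [1]. We compare them through the following question: *what happens when the sensor is read more often?*

There are reasons to expect a degeneracy. Conditioning can enlarge a set of probabilities [6], and posterior bounds can be vacuous when the data are observed with high precision [7]. Closer to our setting, Allan and Cohen [8] study optimisation, in hindsight, of a coefficient that multiplies a rough signal. They explain why the value is typically infinite, and obtain robust filters by penalising the variation of the coefficient. We know of no work that gives the rate of divergence of a CLP filter under fast sampling, or the form of its posterior.

Our contributions concern linear Gaussian systems on a fixed horizon, with sampling period $h$ and measurement variance proportional to $1/h$.

First, we determine the posterior CLP on Lipschitz gambles up to an error that vanishes in the original units of the state (Theorem 1). It is the vacuous prevision on a convex set that grows like $h^{-1/4}$. The bias set enters only through its mean width and its Steiner point.

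Second, we show that credibility regions of all levels are determined by this same set (Corollary 1).

Third, under a nondegeneracy condition, we compute the next term of the lower and upper means (Theorem 2). This shows that the error $h^{1/12}$ in Theorem 1 cannot be improved in general.

The explanation is that the imprecision of the likelihood acts like a branching rate, with time running backwards from the present. The concave majorant in our leading term is that of Bovier and Kurkova for the continuous random energy model [9]. Our second term is the slowdown of branching Brownian motion discovered by Fang and Zeitouni [10]. Its constant was found by Nolen, Roquejoffre and Ryzhik [11], Maillard and Zeitouni [12], and Mallein [13]. We borrow the barrier and the change of measure of Section V from [12], [13]. What is new is that the filter obeys these laws, although it contains no branching. Lemmas 3 and 4 provide the link.

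## II. KALMAN FILTERING UNDER FAST SAMPLING

Fix $T>0$, let $h=T/N$, and consider, for $k=1,\dots,N$,

$$
x_k=A_hx_{k-1}+Q_h^{1/2}w_k,\qquad y_k=Cx_k+\theta_k+h^{-1/2}\xi_k, \tag{1}
$$

with $x_0=\hat x_0+P_0^{1/2}w_0\in\mathbb R^n$. The vectors $w_k,\xi_k$ are independent and standard Gaussian. We assume

$$A_h=I+hA+O(h^2),\qquad Q_h=hQ+O(h^2),$$

which covers both exact sampling and Euler discretisation of a linear diffusion. A measurement covariance $R/h$ with $R\succ0$ reduces to (1) on multiplying $y_k$ by $R^{-1/2}$. No stability or observability is required.

The bias $\theta_k$ lies in a compact convex set $\Theta\subset\mathbb R^m$ with more than one point. We assume that the data $y=(y_1,\dots,y_N)$ are generated by (1), with each $\theta_k$ an arbitrary $\Theta$-valued measurable function of $x_0,\dots,x_k,y_1,\dots,y_{k-1}$.

Let $\sigma(v)=\max_{\theta\in\Theta}\theta^\top v$ and let $\xi$ be standard Gaussian. The Gaussian mean width and the Steiner point of $\Theta$ are

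$$\omega=2E\sigma(\xi)>0,\qquad \bar\theta=E\nabla\sigma(\xi)\in\Theta .$$

Subtracting $\bar\theta$ from the measurements, we assume $\bar\theta=0$. We write $\hat x_N$ for the KF estimate that ignores the remaining bias. Three scales will appear:

$$
\kappa=\omega h^{-1/2},\qquad \lambda=\sqrt{2\kappa}\asymp h^{-1/4},\qquad \rho=\lambda^{-1/3}\asymp h^{1/12}. \tag{2}
$$

Note that $\lambda\rho=\rho^{-2}$. The letter $c$ denotes constants independent of $N$, and $N$ is always taken large.

Let $\Pi$ and $P$ be the solutions of the Riccati equation

$$\dot\Pi=A\Pi+\Pi A^\top+Q-\Pi C^\top C\Pi$$

that start from $0$ and $P_0$, respectively. Let $\dot\Psi=(A-\Pi C^\top C)\Psi$ with $\Psi(0)=I$, and put

$$G(\tau)=\Psi(\tau)Q^{1/2},\qquad \Gamma=(P(T)-\Pi(T))^{1/2}.$$

Differentiating the Riccati equation gives $\dot\Pi=GG^\top$.

Let $\mathbb P$ be the posterior law of $w=(w_0,\dots,w_N)$ given $y$ in the model with zero bias, and let $\mathbb E$ be its expectation. We adjoin auxiliary Brownian bridges $w_0',\dots,w_N'$, independent of everything else, and set $\mathcal F_k=\sigma(w_i,w'_i:i\le k)$. The variable $\tau$ denotes time measured backwards from $T$, and $\tau_k=T-kh$.

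**Lemma 1.** *Under $\mathbb P$ there are a standard Gaussian vector $\zeta$ and an independent $n$-dimensional Brownian motion $\beta$ on $[0,T]$ with the following properties. The vector $\zeta$ and the increments of $\beta$ on $[\tau_k,T]$ are $\mathcal F_k$-measurable, while $\beta|_{[0,\tau_k]}$ is independent of $\mathcal F_k$. Moreover,*

$$x_N=\hat x_N+X+e,\qquad X=\Gamma\zeta+\int_0^TG\,d\beta,$$

*where $e$ is centred Gaussian with covariance $O(h)$.*

*Proof:* Under $\mathbb P$, the vector $w$ is Gaussian with covariance at most $I$. The innovations $\iota_k=w_k-\mathbb E[w_k|\mathcal F_{k-1}]$ are independent.

For $k\ge1$, the covariance of $\iota_k$ is $(I+Q_h^{1/2}J_kQ_h^{1/2})^{-1}$, where $J_k$ is the information matrix of $y_k,\dots,y_N$ about $x_k$. Since $\|J_k\|\le h\sum_{j\le N}\|CA_h^j\|^2\le c$, this covariance is $I+O(h)$. Standardising $\iota_k$ and interpolating with $w'_k$ defines $\beta$, with

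$$\iota_k=(I+O(h))\,h^{-1/2}\big(\beta(\tau_{k-1})-\beta(\tau_k)\big).$$

The quantity $\mathbb E[x_N|\mathcal F_k]$ is the output of a KF started at $x_k$ with zero covariance. It is therefore $\Psi_{N-k}x_k$ plus a function of $y$, where $\Psi_j$ is the product of the first $j$ closed-loop matrices of that KF. Hence

$$x_N-\hat x_N=\big(\mathbb E[x_N|\mathcal F_0]-\hat x_N\big)+\sum_{k=1}^N\Psi_{N-k}Q_h^{1/2}\iota_k .$$

The KF recursions are first-order schemes for the differential equations above. Thus $\Psi_j=\Psi(jh)+O(h)$, and the first term on the right has covariance $\Gamma^2+O(h)$. Write that term as the square root of its covariance times $\zeta$.

Finally, $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}$ for positive semidefinite matrices. So the coefficients of $\zeta$ and $d\beta$ differ from $\Gamma$ and $G$ by $O(h^{1/2})$. ∎

## III. COHERENT LOWER PREVISIONS FOR A BIASED SENSOR

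The local model of [1, Sec. V] is the lower envelope of the Gaussian measurement laws as $\theta$ ranges over $\Theta$. As in the examples of [1], we replace the probability of a small measurement cell by a density. The lower and upper likelihoods are then

$$\underline p_k(x)=\min_{\theta\in\Theta}\mathcal N(y_k;Cx+\theta,I/h),\qquad \overline p_k(x)=\max_{\theta\in\Theta}\mathcal N(y_k;Cx+\theta,I/h).$$

We work on all of $\mathbb R^n$, and call any measurable function of at most linear growth a gamble.

**Definition 1** (the filter of [1, Theorem 2]). For a gamble $g$, set $g_N=g-\mu$ and

$$
g_{k-1}(x)=E\big[\underline p_k(x_k)g_k^+(x_k)-\overline p_k(x_k)g_k^-(x_k)\,\big|\,x_{k-1}=x\big]. \tag{3}
$$

Here $E$ is the prior expectation and $g^\pm=\max(\pm g,0)$. The posterior lower prevision $\underline E[g|y]$ is the root $\mu$ of $Eg_0(x_0)=0$, and $\overline E[g|y]=-\underline E[-g|y]$.

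Let $U_k(x)$ and $L_k(x)$ be the maximum and the minimum over $\Theta$ of the log-likelihood ratio

$$h\,\theta^\top(y_k-Cx)-h|\theta|^2/2 .$$

Since $0\in\Theta$, we have $L_k\le0\le U_k$. Let $\mathcal M$ be the set of probability measures

$$d\mathbb Q=\frac{Z_N}{\mathbb EZ_N}\,d\mathbb P,\qquad Z_k=\exp\sum_{i=1}^kV_i,$$

where each $V_i$ is $\mathcal F_i$-measurable and $L_i(x_i)\le V_i\le U_i(x_i)$.

**Lemma 2.** *The root in Definition 1 is unique, and $\underline E[g|y]=\min_{\mathbb Q\in\mathcal M}\mathbb E_{\mathbb Q}\,g(x_N)$.*

*Proof:* Let $\pi_k$ be $\mathcal F_k$-measurable and lie between $\underline p_k(x_k)$ and $\overline p_k(x_k)$. Then $\pi_kg_k\ge\underline p_kg_k^+-\overline p_kg_k^-$, with equality for a choice that depends only on $x_k$. Backward induction gives

$$Eg_0=\min_\pi E\Big[(g(x_N)-\mu)\prod_k\pi_k\Big]=\min_\pi\ \big(\mathbb E_{\mathbb Q}g-\mu\big)\,E\prod_k\pi_k,$$

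where $\mathbb Q\in\mathcal M$ corresponds to $\pi$. The last factor lies between two positive constants, which proves the claim. ∎

**Remark 1.** The minimum is attained by biases of the form $\theta_k(x_k)$. So (3) is also the sensitivity analysis of a sensor with an unknown, bounded, time-varying nonlinearity. In [1, Theorem 3], by contrast, the $\theta_k$ are constants. The Kalman gains are $O(h)$ and the closed-loop products are bounded, so the set of means of that filter has bounded diameter as $h\to0$.

### A. Main estimates

The next lemma shows that, for all paths that matter, the log-likelihood lies in a band whose width grows at the constant rate $\kappa$.

**Lemma 3.** *For every $\varepsilon>0$ there is $c$ such that, for all large $N$ and with probability at least $1-\varepsilon$ over the data, there is an event $\Omega$ with the following properties.*

*(a) On $\Omega$ we have $|e|\le c/\lambda$ and $|x_N-\hat x_N|\le c\lambda$, and for all $0\le i\le j\le N$,*

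$$\Big|\sum_{k=i+1}^jU_k(x_k)-\tfrac{\kappa}{2}(j-i)h\Big|\le c,\qquad \Big|\sum_{k=i+1}^jL_k(x_k)+\tfrac{\kappa}{2}(j-i)h\Big|\le c.$$

*(b) $\ \mathbb E\big[(1+|x_N-\hat x_N|)\,e^{\sum_kU_k(x_k)}\,1_{\Omega^c}\big]\le e^{-2\kappa T}$.*

*Proof:* Let $\bar x_k$ denote the true states. The law of $(\bar x,y)$ has a density with respect to its law under zero bias. The second moment of this density is at most $\exp(T\max_\Theta|\theta|^2)$. By the Cauchy–Schwarz inequality, we may therefore assume that the true bias is zero.

Since $\sigma$ is Lipschitz,

$$
U_k(x)=h^{1/2}\sigma(\xi_k-h^{1/2}Cx)+O\big(h(1+|\bar x_k|)\big). \tag{4}
$$

The same formula, with the argument of $\sigma$ negated, holds for $-L_k$. It is thus enough to treat $U_k$. Define

$$S=\max_k|x_k|+h^{1/4}\sum_k|x_k-x_{k-1}|+h^{-1/2}|e| .$$

The first two terms are Lipschitz functions of $w$, uniformly in $N$, and their prior mean is $O(\lambda)$. The third is the norm of a Gaussian vector with bounded covariance. Gaussian concentration gives $\mathbb P(S>\mathbb ES+s)\le2e^{-s^2/c}$.

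By the inequalities of Markov and Kolmogorov, the quantities

$$\frac{\mathbb ES}{\lambda},\qquad h\sum_k|\bar x_k|,\qquad \max_j\Big|h^{1/2}\sum_{k\le j}\big(\sigma(\xi_k)-\tfrac\omega2\big)\Big|,\qquad \max_j\Big|h^{1/2}\sum_{k\le j}\nabla\sigma(\xi_k)\Big|$$

are bounded by a constant, outside a set of data of arbitrarily small probability. For the last one we have used $\bar\theta=0$.

For such data, (4) gives $\sum_kU_k(x_k)\le c(\kappa+S)$, and $|x_N-\hat x_N|\le S+\mathbb ES$. The tail bound on $S$ then yields (b) for $\Omega=\{S\le c_0\lambda\}$, provided $c_0$ is large. The first two assertions of (a) follow as well.

For the remaining assertion, write

$$\sigma(\xi+z)=\sigma(\xi)+\nabla\sigma(\xi)^\top z+r(\xi,z)$$

in (4), with $z=-h^{1/2}Cx_k$. The terms of order zero sum to $\kappa(j-i)h/2+O(1)$. After summation by parts, the linear terms contribute at most

$$ch^{1/2}\Big(\max_k|x_k|+\sum_k|x_k-x_{k-1}|\Big)\le ch^{1/4}S,$$

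which is bounded on $\Omega$.

The remainder $r$ is nonnegative and convex in $z$. Also $Er(\xi,z)\le c|z|^2$, because $z\mapsto E\sigma(\xi+z)$ has a bounded Hessian. On $\Omega$, every $-h^{1/2}Cx_k$ lies in a fixed centred cube of side $O(h^{1/4})$. The total remainder is therefore at most $h^{1/2}\sum_k\sum_zr(\xi_k,z)$, where $z$ runs over the vertices of the cube. This bound does not depend on the path, and its mean is $O(Nh)=O(1)$. Markov's inequality completes the proof. ∎

From now on the data are as in Lemma 3, and constants may depend on $\varepsilon$. The following lemma contains all that we use about $\mathcal M$.

**Lemma 4.** *(i) Every $\mathbb Q\in\mathcal M$ satisfies*

$$
\mathbb E_{\mathbb Q}\big[(1+|x_N-\hat x_N|)1_{\Omega^c}\big]\le e^{-\kappa T} \tag{5}
$$

*and*

$$
\mathbb Q(D\cap\Omega)\le c\,e^{\kappa\tau}\,\mathbb P(D). \tag{6}
$$

*Here either $\tau<T$ and the event $D$ is determined by $\beta|_{[0,\tau]}$, or $\tau=T$ and $D$ is arbitrary.*

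*(ii) Let $J\le N$ and let $\mathcal T_0\supset\dots\supset\mathcal T_J$ be events with $\mathcal T_k\in\mathcal F_k$. Let $\mathcal T_{-1}$ be the sure event. If*

$$
\mathbb P(\mathcal T_J)\ge N^2e^{-\kappa\tau_k}\,\mathbb P(\mathcal T_{k-1})\qquad(0\le k\le J), \tag{7}
$$

*then some $\mathbb Q\in\mathcal M$ satisfies $\mathbb Q(D)\le c\,\mathbb P(D|\mathcal T_J)+ch$ for every event $D$.*

*Proof:* (i) We have $Z_k\le e^{\sum_iU_i}$ everywhere and $Z_k\ge c^{-1}e^{-\kappa T/2}$ on $\Omega$. Moreover, $\mathbb P(\Omega^c)\le e^{-2\kappa T}$ by Lemma 3(b). That bound thus gives (5), and also $\mathbb E[Z_k1_\Omega]\ge\frac12\mathbb EZ_k$.

Choose $k$ with $\tau\le\tau_k\le\tau+h$. On $\Omega$, the ratio $Z_N/Z_k$ lies between $c^{-1}e^{-\kappa\tau_k/2}$ and $ce^{\kappa\tau_k/2}$. The event $D$ is independent of $Z_k$; when $\tau=T$ this holds because $Z_0=1$. Hence

$$\mathbb Q(D\cap\Omega)\le ce^{\kappa\tau_k}\frac{\mathbb E[Z_k1_D]}{\mathbb E[Z_k1_\Omega]}\le ce^{\kappa\tau_k}\mathbb P(D).$$

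Since $\kappa h\to0$, this proves (6).

(ii) Take $V_k=U_k(x_k)$ on $\mathcal T_{\min(k,J)}$, and $V_k=L_k(x_k)$ elsewhere. On $\Omega\cap\mathcal T_J$, the weight $Z_N$ is within a constant factor of $e^{\kappa T/2}$. On $\Omega\cap(\mathcal T_{k-1}\setminus\mathcal T_k)$, it is at most $ce^{\kappa T/2-\kappa\tau_k}$.

Condition (7) with $k=0$ gives $\mathbb P(\mathcal T_J)\ge2\mathbb P(\Omega^c)$, so that

$$\mathbb EZ_N\ge c^{-1}e^{\kappa T/2}\,\mathbb P(\mathcal T_J).$$

By (7), each set $\Omega\cap(\mathcal T_{k-1}\setminus\mathcal T_k)$ then has $\mathbb Q$-probability at most $cN^{-2}$. Also $\mathbb Q(D\cap\Omega\cap\mathcal T_J)\le c\,\mathbb P(D|\mathcal T_J)$. Adding these bounds and (5) gives the result. ∎

Inequality (6) is the first-moment bound for a population that branches at rate $\kappa$ in backward time. Part (ii) takes the place of the second-moment argument of branching theory. It rewards a path while the path follows a prescribed course, and penalises it from its first deviation onwards.

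## IV. THE FILTER UNDER FAST SAMPLING

**Definition 2.** Let $\mathcal U$ be the set of pairs $(u,u_0)\in L^2([0,T];\mathbb R^n)\times\mathbb R^n$ whose energy

$$\mathcal E(\tau)=\int_0^\tau|u|^2+|u_0|^21_{\{\tau=T\}}$$

satisfies $\mathcal E(\tau)\le\tau$ for all $\tau\in[0,T]$. Define

$$K=\Big\{\Gamma u_0+\int_0^TGu\,d\tau:\ (u,u_0)\in\mathcal U\Big\}.$$

The set $K$ is compact, convex and symmetric, and it does not depend on $\Theta$ or on the data. To compute it, fix a unit vector $a$ and let

$$\Phi_a(\tau)=a^\top\Pi(\tau)a\quad(\tau<T),\qquad\Phi_a(T)=a^\top P(T)a .$$

Let $\widehat\Phi_a$ be the least concave majorant of $\Phi_a$, and put

$$\ell_a=\big(\widehat\Phi_a{}'\big)^{1/2},$$

with one-sided limits at $0$ and $T$. We call $\mathcal C=\{\widehat\Phi_a=\Phi_a\}$ the contact set, and the components of its complement gaps. The subscript $a$ is dropped when no confusion can arise.

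**Lemma 5.** *There are finitely many gaps. The function $\ell$ is continuous, nonincreasing, and bounded uniformly in $a$. The pair $u^a=G^\top a/\ell$, $u_0^a=\Gamma a/\ell(T)$, with $0/0=0$, belongs to $\mathcal U$. Its energy equals $\tau$ at each $\tau\in\mathcal C$ with $\ell(\tau)>0$. Finally,*

$$
\max_{z\in K}a^\top z=\int_0^T\ell_a(\tau)\,d\tau . \tag{8}
$$

*Proof:* The function $\Phi$ is nondecreasing, is at most $c\tau$, and is analytic on $[0,T]$ apart from an upward jump at $T$. Hence $0,T\in\mathcal C$. The majorant is affine with positive slope on each gap, and tangent to $\Phi$ at each point of $\mathcal C\cap(0,T)$. This gives the stated properties of $\ell$.

By Rolle's theorem, each gap that ends before $T$ contains a zero of $\Phi''$. Analyticity then shows that there are finitely many gaps.

On $\mathcal C\cap(0,T)$ we have $\ell=|G^\top a|$, so $|u^a|=1$ there wherever $\ell>0$. On a gap $(s,t)$,

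$$\mathcal E(\tau)-\mathcal E(s)=\frac{\Phi(\tau)-\Phi(s)}{\ell^2}\le\tau-s,$$

with equality at $\tau=t$. If $\Gamma a\ne0$, then $T$ is the end of a gap and this identity includes the jump. Thus the pair belongs to $\mathcal U$, has the stated energy, and gives $a^\top z=\int\ell\,d\mathcal E=\int\ell\,d\tau$.

Conversely, let $(u,u_0)\in\mathcal U$ and put

$$W(\tau)=\int_0^\tau u^{a\top}u+u_0^{a\top}u_01_{\{\tau=T\}}.$$

The Cauchy–Schwarz inequality gives $W(\tau)\le\tau$. The corresponding point $z\in K$ satisfies

$$
a^\top z=\int_{[0,T]}\ell\,dW=\ell(T)W(T)+\int_0^TW\,(-d\ell). \tag{9}
$$

Since $-d\ell\ge0$, this is at most $\int_0^T\ell$. ∎

In particular, $K=\{0\}$ only if $P(T)=0$.

**Theorem 1.** *Consider the model and the data of Section II, and let $K_N=\hat x_N+\lambda K$. For every $\varepsilon>0$ there is $c$ such that, for all large $N$, the following hold with probability at least $1-\varepsilon$.*

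*(i) Every $\mathbb Q\in\mathcal M$ satisfies $\mathbb Q\big(\operatorname{dist}(x_N,K_N)>c\lambda^{-1}\log N\big)\le ch$.*

*(ii) For every $z\in K_N$, some $\mathbb Q\in\mathcal M$ satisfies $\mathbb Q(|x_N-z|>c\rho)\le ch$.*

*(iii) For all 1-Lipschitz gambles $g$,*

$$
\Big|\underline E[g|y]-\min_{z\in K_N}g(z)\Big|\le c\,h^{1/12}. \tag{10}
$$

*Proof:* (i) For a unit vector $a$, let

$$
W(\tau)=\int_0^\tau u^{a\top}d\beta+u_0^{a\top}\zeta\,1_{\{\tau=T\}}, \tag{11}
$$

so that $a^\top X=\int\ell\,dW$. The process $\exp(\lambda W-\kappa\mathcal E)$ is a martingale of mean one, and $\mathcal E(\tau)\le\tau$. Doob's inequality gives, for $1\le j\le N$,

$$\mathbb P\Big(\sup_{\tau\le jh}W(\tau)>\lambda jh+s\Big)\le e^{-\kappa jh-\lambda s}.$$

By (6), the union of these events, intersected with $\Omega$, has $\mathbb Q$-probability at most $cNe^{-\lambda s}$. Outside the union, $W(\tau)\le\lambda\tau+\lambda h+s$ for all $\tau$. Integrating by parts as in (9),

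$$a^\top X\le\lambda\int_0^T\ell_a+\ell_a(0)(\lambda h+s).$$

Take $s=(n+2)\lambda^{-1}\log N$, and apply this bound to an $h$-net of the unit sphere with at most $ch^{-n}$ points. Since $|X|\le c\lambda$ on $\Omega$, it extends to all unit vectors at a further cost $c\lambda h$. Now (8), (5) and $|e|\le c/\lambda$ give (i).

(ii) Write $z=\hat x_N+\lambda(\Gamma u_0+\int Gu)$ with $(u,u_0)\in\mathcal U$. We first create some slack in the energy constraint. For a constant $b$ to be fixed below, choose $J$ so that $\eta=\tau_J$ satisfies

$$b\rho^{-2}\le\kappa\eta\le b\rho^{-2}+1 .$$

Then $\eta=O(\rho^4)$ and $\lambda\eta=O(\rho)$. Put $\chi=1-\eta/T$ and

$$v(\tau)=u\big((\tau-\eta)/\chi\big)1_{\{\tau\ge\eta\}},\qquad v_0=\chi u_0 .$$

The energy of $(v,v_0)$ is at most $\tau-\eta$ for every $\tau\ge\eta$. Since $G$ is Lipschitz and $\int Gv=\chi\int_0^TG(\eta+\chi s)u(s)\,ds$,

$$
\Big|\Gamma(v_0-u_0)+\int_0^TG(v-u)\Big|\le c\eta . \tag{12}
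$$

Let $\tilde{\mathbb P}$ be the Cameron–Martin shift under which $\tilde\zeta=\zeta-\lambda v_0$ and $\tilde\beta=\beta-\lambda\int_0^\cdot v$ are standard. Define

$$M_k=v_0^\top\tilde\zeta+\int_{\tau_k}^Tv^\top d\tilde\beta,\qquad s_k=|v_0|^2+\int_{\tau_k}^T|v|^2,\qquad s_{-1}=0 .$$

On $\mathcal F_k$ we have $d\mathbb P/d\tilde{\mathbb P}=\exp(-\lambda M_k-\kappa s_k)$.

For $k<J$, let $\mathcal T_k=\{\max_{i\le k}|M_i|\le\rho\}$. Define $\mathcal T_J$ in the same way, with the additional requirement that every coordinate of

$$\tilde X=\Gamma\tilde\zeta+\int_\eta^TG\,d\tilde\beta$$

be at most $\rho$ in absolute value.

Under $\tilde{\mathbb P}$, the sequence $M_k$ is a Brownian motion sampled at times $s_k\le T$. It therefore stays in $[-\rho,\rho]$ with probability at least $e^{-c\rho^{-2}}$. Each coordinate of $\tilde X$ lies in that interval with probability at least $\rho/c$.

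Šidák's inequality [14] states that, for a centred Gaussian vector, a symmetric bound on one coordinate is nonnegatively correlated with the intersection of symmetric bounds on the others. Applying it $n$ times gives $\tilde{\mathbb P}(\mathcal T_J)\ge e^{-c_1\rho^{-2}}$, with $c_1$ independent of $b$. As $\lambda\rho=\rho^{-2}$, we obtain

$$\mathbb P(\mathcal T_{k-1})\le e^{\rho^{-2}-\kappa s_{k-1}},\qquad\mathbb P(\mathcal T_J)\ge e^{-(c_1+1)\rho^{-2}-\kappa s_J}.$$

The energy bound gives $s_J-s_{k-1}\le\tau_k+h-\eta$. Consequently,

$$\frac{\mathbb P(\mathcal T_J)}{\mathbb P(\mathcal T_{k-1})}\ge\exp\big(-\kappa\tau_k-\kappa h+(b-c_1-2)\rho^{-2}\big),$$

and (7) holds for $b=c_1+3$.

Finally,

$$X=\lambda\Big(\Gamma v_0+\int_0^TGv\Big)+\tilde X+\int_0^\eta G\,d\beta .$$

The last term is independent of $\mathcal T_J$ and has covariance $O(\rho^4)$. By (12), conditionally on $\mathcal T_J$, the point $\hat x_N+X$ is within $c\rho$ of $z$ with probability at least $1-h$. Lemma 4(ii), together with (5) and the bound on $e$, gives (ii).

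(iii) The distances in (i) and (ii) are $O(\lambda)$ on $\Omega$, and (5) controls their expectations on $\Omega^c$. Hence $\mathbb E_{\mathbb Q}\operatorname{dist}(x_N,K_N)\le c\rho$ for every $\mathbb Q\in\mathcal M$. Likewise, $\mathbb E_{\mathbb Q}|x_N-z|\le c\rho$ for the measure in (ii). Take $z$ to be a minimiser of $g$ on $K_N$ and apply Lemma 2. ∎

The minimum in (10) is the vacuous lower prevision relative to $K_N$. Thus, although the prior and the dynamics are precise and the noise is Gaussian, the output of the filter is asymptotically just a set.

### A. Estimation and credibility regions

In [1], decisions are based on the lower and upper means, and on smallest regions whose lower probability is at least $1-\alpha$. The means follow from (8) and (10). For the regions we have the following result.

**Corollary 1.** *Fix $\alpha\in(0,1)$. On the event of Theorem 1 and for large $N$, the $c\rho$-neighbourhood of $K_N$ has posterior lower probability at least $1-\alpha$. Every set with that property comes within $c\rho$ of each point of $K_N$. For $n=1$, the endpoints of a shortest credibility interval are those of $K_N$ up to $O(h^{1/12})$.*

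*Proof:* The first claim is Theorem 1(i). By Theorem 1(ii), a set that misses the $c\rho$-ball around a point of $K_N$ has lower probability at most $ch<1-\alpha$. The last claim follows from the first two. ∎

The level $\alpha$ is therefore asymptotically irrelevant.

## V. THE LOWER AND UPPER MEANS

Let $-\alpha_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. We shall use the following estimate [13, Lemma 2.3]. Let $B$ be a standard Brownian motion started at $x$, let $p>0$, and let $I\subset(0,\infty)$ be a nondegenerate compact interval. Then, as $t\to\infty$, both

$$
\begin{aligned}
&t^{-1}\log\sup_xE_x\big[e^{-p\int_0^tB};\ B\ge0\text{ on }[0,t]\big],\\
&t^{-1}\log\inf_{x\in I}E_x\big[e^{-p\int_0^tB};\ B\ge0\text{ on }[0,t],\ B(t)\in I\big]
\end{aligned} \tag{13}
$$

tend to $-2^{-1/3}\alpha_1p^{2/3}$. By monotonicity, this also holds for $p=0$.

**Theorem 2.** *In the setting of Theorem 1, let $a$ be a unit vector with $\ell_a(T)>0$. This condition holds for every $a$ if $P_0\succ0$ or $Q\succ0$. Then*

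$$
\overline E[a^\top x_N|y]-a^\top\hat x_N=\lambda\int_0^T\ell_a-\frac{\alpha_1}{(2\lambda)^{1/3}}\int_0^T\ell_a^{1/3}|\ell_a'|^{2/3}+o_P(h^{1/12}), \tag{14}
$$

*where $o_P$ refers to convergence in probability over the data. The same expansion holds for $a^\top\hat x_N-\underline E[a^\top x_N|y]$.*

*Proof:* If $P_0\succ0$, then $\Gamma\succ0$, because $D=P-\Pi$ solves a linear equation of the form $\dot D=HD+DH^\top$. If $Q\succ0$, then $G(T)$ is invertible. In both cases $\ell(T)>0$. Since $\ell_{-a}=\ell_a$, it is enough to prove (14). By Lemma 5, $\ell$ is positive and piecewise $C^1$.

*Reduction to one dimension.* Write the process (11) as $W(\tau)=B(\mathcal E(\tau))$, where $B$ is a scalar Brownian motion on $[0,T]$. A jump at $T$ is filled in with the bridge $w_0'$. The measure $d\ell$ is carried by $\mathcal C$, where $W=B$, so (9) gives

$$a^\top X=\int_0^T\ell\,dB.$$

For $\tau\in\mathcal C$ with $\tau<T$, the path $B|_{[0,\tau]}$ is determined by $\beta|_{[0,\tau]}$. Since $\mathcal E(\tau)\le\tau$, the increments of $B$ on $[\tau_k,T]$ are $\mathcal F_k$-measurable.

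Define

$$q=(1/\ell)'\ge0,\qquad f=2^{-1/3}\alpha_1(q\ell)^{2/3},$$

$$\gamma(\tau)=\int_0^\tau(\lambda-\rho f)\,\ell,\qquad Y(\tau)=\gamma(\tau)-\int_0^\tau\ell\,dB .$$

The two main terms of (14) add up to $\gamma(T)$. Both $q$ and $f$ vanish on the gaps. Fix $\delta>0$.

*Change of measure.* Let $\tilde{\mathbb P}$ now denote the law under which $Y$ has no drift. Let $\bar Y$ differ from $Y$ by a constant, possibly random. Girsanov's formula and integration by parts show that, on the increments over $[s,t]$, the logarithm of $d\mathbb P/d\tilde{\mathbb P}$ is

$$
-\kappa(t-s)+\frac{\lambda\bar Y(t)}{\ell(t)}-\frac{\lambda\bar Y(s)}{\ell(s)}-\lambda\int_s^tq\bar Y+\rho^{-2}\int_s^tf+\mathcal R, \tag{15}
$$

where

$$\mathcal R=-\rho\int_s^t\frac f\ell\,dY-\frac{\rho^2}{2}\int_s^tf^2 .$$

Under $\tilde{\mathbb P}$, the variable $\mathcal R$ is Gaussian with mean and variance $O(\rho^2)$. Thus $\tilde{\mathbb E}[1+e^{\mathcal R};|\mathcal R|>\rho^{-1}]\le e^{-\rho^{-4}/c}$. On the events used below, the four middle terms of (15) have sum at most $c\rho^{-2}$. So $\mathcal R$ changes our estimates only by factors $\exp(o(\rho^{-2}))$.

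Suppose that $\bar Y$ has a prescribed value at $s$ or at $t$. Started from that end, $\bar Y/\rho$ is a standard Brownian motion in the clock $\rho^{-2}\int\ell^2$. In this clock, $\lambda\int q\bar Y$ is the integral of $(q/\ell^2)\,\bar Y/\rho$.

Cut $[0,T]$ into finitely many pieces, each contained in $\mathcal C$ or in the closure of a gap. Replace $q/\ell^2$ by its infimum on each piece, and apply the Markov property and the first limit in (13). Gaps and incomplete pieces contribute factors of at most one. Letting $N\to\infty$ and then refining the partition, we obtain, uniformly in $s$, $t$ and the prescribed value,

$$
\tilde{\mathbb E}\big[e^{-\lambda\int_s^tq\bar Y};\ \bar Y\ge0\text{ on }\mathcal C\cap(s,t)\big]\le\exp\Big(-\rho^{-2}\Big(\int_s^tf-o(1)\Big)\Big). \tag{16}
$$

Now use suprema instead, together with the second limit in (13) for $I=[\delta/2,\delta]$. If $\bar Y(T)=\delta\rho$ and $\eta\to0$, this gives

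$$
\tilde{\mathbb E}\big[e^{-\lambda\int_\eta^Tq\bar Y};\ \bar Y\ge0\text{ on }[\eta,T],\ \bar Y(\eta)\le\delta\rho\big]\ge\exp\Big(-\rho^{-2}\Big(\int_\eta^Tf+o(1)\Big)\Big). \tag{17}
$$

*Upper bound.* Take $\bar Y=Y+\delta\rho$. Call $t$ a checkpoint if it is an endpoint of a gap, or a multiple of $h$ lying in $\mathcal C$. There are $O(N)$ checkpoints. For each of them, let

$$D_t=\{\bar Y\ge0\text{ on }\mathcal C\cap[0,t),\ \bar Y(t)\le\rho^2\}.$$

By (15) and (16),

$$\mathbb P(D_t)\le\exp\big(-\kappa t-\rho^{-2}(\delta/\ell(0)-o(1))\big).$$

If $\bar Y(T)\le0$, consider the first point of $\mathcal C$ at which $\bar Y\le0$. It is either a checkpoint or lies less than $h$ after one. So either some $D_t$ occurs, or $Y$ falls by more than $\rho^2$ within a time $h$. Since $h\asymp\rho^{12}$, the latter event has $\mathbb P$-probability at most $cNe^{-\rho^{-8}/c}$, which is smaller than $e^{-2\kappa T}$.

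Applying (6) to each of these events and using (5), we find

$$\mathbb Q\big(a^\top X\ge\gamma(T)+\delta\rho\big)\le h\qquad\text{for all }\mathbb Q\in\mathcal M .$$

*Lower bound.* Take $\bar Y=Y-Y(T)+\delta\rho$, and let

$$\mathcal T_k=\{\bar Y\ge0\text{ on }[\tau_k,T]\}\in\mathcal F_k .$$

Choose $J$ so that $\eta=\tau_J$ satisfies $\kappa\eta=2\delta\rho^{-2}/\ell(T)+O(1)$. By (15)–(17) and $\ell(\eta)\ge\ell(T)$,

$$\mathbb P(\mathcal T_k)\le\exp\big(-\kappa(T-\tau_k)+\rho^{-2}(\delta/\ell(T)+o(1))\big),$$

$$\mathbb P(\mathcal T_J)\ge\exp\big(-\kappa(T-\eta)-o(\rho^{-2})\big).$$

These two bounds imply (7). On $\mathcal T_J$,

$$a^\top X\ge\gamma(T)-\gamma(\eta)-\delta\rho+\int_0^\eta\ell\,dB .$$

Here $\gamma(\eta)\le c\delta\rho$, with $c$ independent of $\delta$. The integral is independent of $\mathcal T_J$ and has variance $O(\rho^4)$. Lemma 4(ii) therefore provides $\mathbb Q\in\mathcal M$ with

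$$\mathbb Q\big(a^\top X<\gamma(T)-c\delta\rho\big)=O(h).$$

As in Theorem 1(iii), the exceptional events and the term $e$ contribute $o(\rho)$ to expectations. Since $\delta$ and $\varepsilon$ are arbitrary, (14) follows. ∎

The second term of (14) is nonzero whenever $\ell_a$ is not constant. In that case the exponent $1/12$ in (10) is optimal.

## VI. EXAMPLES

**Example 1 (random walk).** Let $n=m=1$, $A=0$, $Q>0$ and $P_0=0$. The sensor measures $x_k$ with a bias in $[-\Delta,\Delta]$ and with noise of standard deviation $s=\sqrt{R/h}$. With $\nu=\sqrt{Q/R}$,

$$\Pi(\tau)=\sqrt{QR}\,\tanh\nu\tau,\qquad \ell(\tau)=\sqrt Q\,\operatorname{sech}\nu\tau,\qquad\omega=2\Delta\sqrt{2/(\pi R)} .$$

Put $\varphi=\arctan\sinh\nu T$ and $d=2(2/\pi)^{1/4}\sqrt{\Delta s}$. By Theorem 2, the interval of posterior means has half-width

$$d\,\varphi-\alpha_1\Big(\frac{QR}{2d}\Big)^{1/3}\int_0^\varphi\sin^{2/3}t\,dt+o_P(h^{1/12}).$$

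For the filter of [1, Theorem 3], the half-width tends instead to $\Delta(1-\cos\varphi)$. As $T$ grows, the two leading expressions approach

$$(2\pi^3)^{1/4}\sqrt{\Delta s}\approx2.81\sqrt{\Delta s}\qquad\text{and}\qquad\Delta .$$

Allowing the bias to depend on the state thus replaces the bias bound by a multiple of its geometric mean with the noise level. For small $h$, the robust credibility interval even contains the interval that would be reported with no measurements at all.

**Example 2 (constant state).** Let $A=Q=0$ and $P_0\succ0$. Then $\widehat\Phi_a$ is linear and $\ell_a^2=a^\top P(T)a/T$. The set $K_N$ is the ellipsoid

$$\big\{z:\ (z-\hat x_N)^\top P(T)^{-1}(z-\hat x_N)\le2\omega Th^{-1/2}\big\},$$

and the Airy term vanishes. The set is here a dilated KF error ellipsoid. With process noise the intermediate energy constraints in Definition 2 can become active, and by (8) they can only reduce the set relative to this ellipsoid formula.

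## VII. CONCLUSIONS

For a linear Gaussian system on a fixed horizon, we have determined the CLP filter of [1] under fast sampling when a bounded sensor bias may depend on the state. The posterior becomes vacuous on a convex set of size $h^{-1/4}$. Up to an error $O(h^{1/12})$, it can be computed from one KF and the Riccati equation, without the backward recursion (3). Whether the bias is fixed before or after the state therefore decides whether the imprecision stays bounded.

Three questions remain open. The first is whether the estimates hold uniformly in the horizon for detectable and stabilisable systems. The second concerns the critical regime in which $\Theta$ shrinks like $h^{1/2}$, so that $\kappa$ stays finite. The third is how much regularity of the bias, in time or in the state, is needed to stop the divergence.
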